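# A One-Step Comparison for Guaranteed Tensor Recovery

Claude

*Autonomous unpublished manuscript*

Luo, Wang, Zhou and Zhao bounded the estimation error of least squares penalized by the "Tubal + Tucker" Nuclear Norm (T2NN), both for Gaussian measurements and for noisy completion. The difficult part of such guarantees is a uniform lower bound on the observed error. We derive that lower bound from a pointwise inequality between two maxima, applied to one measurement at a time. A single exponential moment then controls both the noise and the curvature of the loss. The argument uses no Gaussian comparison theorem, symmetrization, contraction principle, concentration theorem for suprema, restricted isometry, or peeling. It gives a self-contained proof of their main theorem on compressive sensing, with explicit constants. Together with the Golden–Thompson inequality, it also proves their completion theorem, with one term of the bound removed.

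**Keywords:** tensor recovery, tubal nuclear norm, restricted strong convexity, compressive sensing, tensor completion

## 1 INTRODUCTION

Multi-way data such as videos and hyperspectral images are often observed only through a few noisy linear measurements. Recovery is possible when the data have low rank, which may be measured in the spectral domain [1] or through the unfoldings in the original domain [2]. Luo et al. [3] combined the two viewpoints in the T2NN and proved three statistical guarantees: a deterministic bound, a bound for Gaussian compressive sensing (which they call their main theorem), and a bound for noisy completion.

The last two rest on Restricted Strong Convexity (RSC). For Gaussian designs, [3] imports the argument of Negahban and Wainwright [4], which combines Gordon's comparison inequality [5], Gaussian concentration, and peeling. For completion, it follows Klopp [6], who combines symmetrization, contraction, concentration of empirical processes, and peeling.

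Shorter routes to RSC are known. Restricting to the unit sphere leaves only Gordon's inequality and Gaussian concentration [7, Proposition 3.3]. The restricted isometry approach [8] uses a covering of the low-rank matrices, two-sided tail bounds, and a block decomposition of the error. The small-ball method [9], presented in [7, Proposition 5.1] and [10, Theorem 5.3], uses symmetrization, contraction, and bounded differences. Hamidi and Bayati [11] treat both designs together by refining Klopp's strategy. Closest to our argument is Vershynin's proof of the $M^*$ bound [12, Section 5], which controls a sum of absolute values by symmetrization and contraction.

We replace these tools by one elementary step. The contributions are as follows:

- We prove a comparison (Lemma 1) whose proof consists of bounding a maximum from below in two ways and applying Jensen's inequality.
- We deduce that an exponential moment of the noise term implies RSC (Lemma 2). For each design, only that moment remains to be computed, and one unfolding suffices.
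- We recover Theorems 1–3 of [3], under the same numbers, for all dimensions and weights.

Replacing variables one at a time is Lindeberg's device, and it also underlies the contraction principle [13, Theorem 4.12]. Up to constants, Lemma 2 could be obtained from that principle and symmetrization. What is new, to our knowledge, is the pointwise inequality in Eq. 9 and the resulting direct proof. The other steps are standard; we credit them where they occur and include their proofs.

**Section 2** fixes notation, **Section 3** recalls the estimator, **Section 4** contains the proofs, and **Section 5** discusses their scope.

## 2 NOTATIONS AND PRELIMINARIES

**Notations.** Tensors belong to $\mathbb R^{d_1\times d_2\times d_3}$ unless stated otherwise. Put $D=d_1d_2d_3$, $d_{\setminus k}=D/d_k$, and $\tilde d=(d_1+d_2)d_3$. The nuclear, spectral, Frobenius, and entrywise maximum norms are $\|\cdot\|_*$, $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_\infty$. We write $\vee$ for maximum, $\wedge$ for minimum, and $x_+=x\vee0$.

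### 2.1 Low-Rankness in the Spectral Domain

Apply the discrete Fourier transform to every tube $\mathcal T(i,j,:)$, and let $\bar{\mathbf T}$ be the block-diagonal matrix formed from the $d_3$ transformed frontal slices. The tubal rank is the largest rank of a block, and $\|\mathcal T\|_{\rm tnn}=\|\bar{\mathbf T}\|_*/d_3$. In this representation, the t-product is the matrix product and the t-SVD is a blockwise SVD [1]. We set $\mathbf T_{(0)}=\bar{\mathbf T}/\sqrt{d_3}$. Parseval's identity gives $\|\mathbf T_{(0)}\|_{\rm F}=\|\mathcal T\|_{\rm F}$.

### 2.2 Low-Rankness in the Original Domain

For $k=1,2,3$, the unfolding $\mathbf T_{(k)}\in\mathbb R^{d_k\times d_{\setminus k}}$ has the mode-$k$ fibers as its columns. It also preserves the Frobenius norm. The ranks of the three unfoldings form the Tucker rank.

## 3 T2NN-BASED TENSOR RECOVERY

### 3.1 The Norm

**Definition 1 (T2NN [3]).** Let $\gamma\in(0,1)$, and let $\alpha_1,\alpha_2,\alpha_3>0$ have sum one. With $w_0=\gamma/\sqrt{d_3}$ and $w_j=(1-\gamma)\alpha_j$ for $j=1,2,3$,

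$$
\|\mathcal T\|_{\rm t2nn}=\gamma\|\mathcal T\|_{\rm tnn}+(1-\gamma)\sum_{j=1}^3\alpha_j\|\mathbf T_{(j)}\|_*=\sum_{j=0}^3w_j\|\mathbf T_{(j)}\|_*. \tag{1}
$$

### 3.2 The Observation Model and the Estimator

The unknown tensor $\mathcal L^*$ is observed through

$$
y_i=\langle\mathcal X_i,\mathcal L^*\rangle+\sigma\xi_i,\qquad i=1,\dots,N,
$$

where the $\xi_i$ are i.i.d. standard Gaussian and independent of the design. Write $\mathfrak X(\mathcal T)=(\langle\mathcal X_i,\mathcal T\rangle)_{i\le N}$ and $\mathfrak X^*(\xi)=\sum_i\xi_i\mathcal X_i$. For $\lambda>0$, the estimator is any

$$
\hat{\mathcal L}\in\operatorname*{argmin}_{\mathcal L}\ \tfrac12\|\mathbf y-\mathfrak X(\mathcal L)\|_2^2+\lambda\|\mathcal L\|_{\rm t2nn}. \tag{2}
$$

Its error is $\Delta=\hat{\mathcal L}-\mathcal L^*$. There are two settings.

- *Tensor compressive sensing.* All entries of the $\mathcal X_i$ are i.i.d. standard Gaussian.
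- *Tensor completion.* The $\mathcal X_i$ are i.i.d. uniform on the $D$ canonical basis tensors. Here $\|\mathcal L^*\|_\infty\le a$ for some $a>0$, and Problem (2) is restricted to $\|\mathcal L\|_\infty\le a$.

## 4 STATISTICAL GUARANTEE

Let $\mathcal L^*$ have tubal rank $r_{\rm tb}$ and Tucker rank $(r_1,r_2,r_3)$. Put $r_0=d_3r_{\rm tb}$ and

$$
s=\sum_{j=0}^3w_j\sqrt{r_j}=\gamma\sqrt{r_{\rm tb}}+(1-\gamma)\sum_{j=1}^3\alpha_j\sqrt{r_j}.
$$

Fix any one mode $k\in\{1,2,3\}$. Let $n=d_k+d_{\setminus k}$ and $\mu=d_k\wedge d_{\setminus k}$, and let $\mathbf M$ be the mode-$k$ unfolding of $\mathfrak X^*(\xi)$. Since $\|\mathcal T\|_{\rm t2nn}\ge w_k\|\mathbf T_{(k)}\|_*$, the dual norm of the noise term satisfies

$$
Z:=\max_{\|\mathcal T\|_{\rm t2nn}\le1}\langle\mathfrak X^*(\xi),\mathcal T\rangle\le\|\mathbf M\|/w_k. \tag{3}
$$

### 4.1 A Deterministic Bound

This subsection is the usual decomposability argument [2–4]. Write $\mathbf L^*_{(j)}=\mathbf U_j\mathbf S_j\mathbf V_j^{\rm H}$, where $\mathbf U_j$ and $\mathbf V_j$ have $r_j$ orthonormal columns. For $j\ge1$ we use the reduced SVD, and for $j=0$ the block-diagonal form of the reduced t-SVD. Define

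$$
P_j^\perp(\mathcal T)=(\mathbf I-\mathbf U_j\mathbf U_j^{\rm H})\mathbf T_{(j)}(\mathbf I-\mathbf V_j\mathbf V_j^{\rm H}),\qquad P_j(\mathcal T)=\mathbf T_{(j)}-P_j^\perp(\mathcal T),
$$

$$
A(\mathcal T)=\sum_{j=0}^3w_j\|P_j(\mathcal T)\|_*,\qquad B(\mathcal T)=\sum_{j=0}^3w_j\|P_j^\perp(\mathcal T)\|_*.
$$

The restricted direction set of [3] is $\mathbf C=\{\mathcal T:B(\mathcal T)\le3A(\mathcal T)\}$.

**Proposition 1.** *For any design and noise, with or without the entrywise constraint, $\lambda\ge2\sigma Z$ implies $\Delta\in\mathbf C$ and*

$$
\|\mathfrak X(\Delta)\|_2^2\le3\sqrt2\,\lambda s\|\Delta\|_{\rm F},\qquad \|\Delta\|_{\rm t2nn}\le6s\|\Delta\|_{\rm F}. \tag{4}
$$

*Proof of Proposition 1.* Write $A=A(\Delta)$ and $B=B(\Delta)$, so that $\|\Delta\|_{\rm t2nn}\le A+B$. The matrix

$$
P_j(\Delta)=\mathbf U_j\mathbf U_j^{\rm H}\Delta_{(j)}+(\mathbf I-\mathbf U_j\mathbf U_j^{\rm H})\Delta_{(j)}\mathbf V_j\mathbf V_j^{\rm H}
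$$

has rank at most $2r_j$ and is an orthogonal projection of $\Delta_{(j)}$. Hence $A\le\sqrt2\,s\|\Delta\|_{\rm F}$.

The matrices $\mathbf L^*_{(j)}$ and $P_j^\perp(\Delta)$ have orthogonal row spaces and orthogonal column spaces, so their nuclear norms add. The triangle inequality then gives

$$
\|\mathcal L^*+\Delta\|_{\rm t2nn}\ge\|\mathcal L^*\|_{\rm t2nn}+B-A. \tag{5}
$$

Comparing the objective at $\hat{\mathcal L}$ and at $\mathcal L^*$, we obtain

$$
\|\mathfrak X(\Delta)\|_2^2\le2\sigma Z(A+B)+2\lambda(A-B)\le\lambda(3A-B).
$$

Thus $B\le3A$, $\|\mathfrak X(\Delta)\|_2^2\le3\lambda A$, and $\|\Delta\|_{\rm t2nn}\le4A$. The bound on $A$ finishes the proof. ∎

The deterministic theorem of [3] follows at once.

**Theorem 1.** *If $\lambda\ge2\sigma Z$ and $\|\mathfrak X(\mathcal T)\|_2^2\ge\kappa\|\mathcal T\|_{\rm F}^2$ on $\mathbf C$ for some $\kappa>0$, then*

$$
\|\Delta\|_{\rm F}\le3\sqrt2\,\lambda s/\kappa. \tag{6}
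$$

### 4.2 The One-Step Comparison

The next lemma is the core of the paper. Compressive sensing needs only the case $c_i=0$.

**Lemma 1 (comparison).** *Let $\mathbf K$ be a nonempty compact set of tensors. Let $(f_i,c_i)$, $i\le N$, be independent pairs, where $f_i$ is a random linear functional with mean zero and $c_i\ge0$. Put $g_i=(-f_i-c_i)_+$. If $\mathbb E g_i(\mathcal T)\ge m\ge0$ for all $i$ and all $\mathcal T\in\mathbf K$, then*

$$
e^{Nm}\,\mathbb E\max_{\mathbf K}e^{-\sum_ig_i}\le\mathbb E\max_{\mathbf K}e^{\sum_if_i}. \tag{7}
$$

*Proof of Lemma 1.* Consider one pair and omit its index. We claim that every deterministic, positive, continuous function $H$ on $\mathbf K$ satisfies

$$
e^m\,\mathbb E\max_{\mathbf K}He^{-g}\le\mathbb E\max_{\mathbf K}He^f. \tag{8}
$$

Scale $H$ so that $\max H=H(\mathcal T_0)=1$, and let $Y=\max He^{-g}\le1$. Note that $f+g=f\vee(-c)$. Evaluation at $\mathcal T_0$ and the inequality $f\ge-c-g$ give, respectively,

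$$
\max He^f\ge e^{f(\mathcal T_0)}\ge Y-1+e^{f(\mathcal T_0)},\qquad
\max He^f\ge e^{-c}Y\ge Y-1+e^{-c}.
$$

Taking the larger of the two bounds yields

$$
\max He^f\ge Y-1+e^{f(\mathcal T_0)+g(\mathcal T_0)}. \tag{9}
$$

The point $\mathcal T_0$ is deterministic, so the last exponent has mean at least $m$. By Jensen's inequality and $\mathbb EY\le1$,

$$
\mathbb E\max He^f\ge\mathbb EY+(e^m-1)\ge e^m\,\mathbb EY.
$$

This proves Eq. 8. For $i=1,\dots,N$, apply it to the $i$th pair, conditionally on the others, with $H=\exp(\sum_{j<i}f_j-\sum_{j>i}g_j)$. Chaining the $N$ inequalities gives Eq. 7. ∎

Suppose now that, for some $\theta,\tau,\eta>0$,

$$
\mathbb Ee^{\theta Z}\le\eta\,e^{\theta\tau}. \tag{10}
$$

Markov's inequality gives $Z\le\tau$ with probability at least $1-\eta$, which is what Proposition 1 requires when $\lambda\ge2\sigma\tau$. The same moment also gives RSC.

**Lemma 2 (RSC from the noise bound).** *Let the $\mathcal X_i$ be i.i.d. and integrable, and assume Eq. 10. Let $\phi(u)=\mathbb E(|u|-b)_+$ for a random variable $b\ge0$. Let $\mathbf K$ be a compact set on which $\|\mathcal T\|_{\rm t2nn}\le\Lambda$ and $\mathbb E\phi(\langle\mathcal X_1,\mathcal T\rangle)\ge m$, where $\Lambda>0$ and $m\ge0$. Then, with probability at least $1-\eta$,*

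$$
\sum_{i=1}^N\phi(\langle\mathcal X_i,\mathcal T\rangle)\ge Nm-\sqrt{2\pi}\,\Lambda\tau\qquad\text{for all }\mathcal T\in\mathbf K. \tag{11}
$$

*Proof of Lemma 2.* We may assume that $\mathbf K$ is nonempty. Take i.i.d. copies $b_i$ of $b$, independent of the design and the noise, and set

$$
f_i(\mathcal T)=\frac\theta\Lambda\,\xi_i\langle\mathcal X_i,\mathcal T\rangle,\qquad c_i=\frac\theta\Lambda\,|\xi_i|b_i,\qquad\beta=\frac{\theta}{\sqrt{2\pi}\,\Lambda}.
$$

The sign of $\xi_i$ is uniform and independent of $|\xi_i|$, and $\mathbb E|\xi_i|=\sqrt{2/\pi}$. Therefore $\mathbb E[g_i(\mathcal T)\mid\mathcal X_i]=\beta\phi(\langle\mathcal X_i,\mathcal T\rangle)$.

Let $\delta=Nm-\min_{\mathbf K}\sum_i\phi(\langle\mathcal X_i,\mathcal T\rangle)$. Jensen's inequality conditional on the design, followed by Lemma 1 with $\beta m$ in place of $m$, gives

$$
\mathbb Ee^{\beta\delta}\le e^{N\beta m}\,\mathbb E\max_{\mathbf K}e^{-\sum_ig_i}\le\mathbb E\max_{\mathbf K}e^{\sum_if_i}\le\mathbb Ee^{\theta Z}.
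$$

By Eq. 10 and Markov's inequality, $\beta\delta\le\theta\tau$ with probability at least $1-\eta$. This is Eq. 11. ∎

### 4.3 Tensor Compressive Sensing

Let $W$ be any number with $W\ge\sqrt n/w_k$. In particular, we may take the dimension factor of [3],

$$
W_{\rm cs}=\frac{\sqrt{d_1d_3}+\sqrt{d_2d_3}}{\gamma}+\sum_{j=1}^3\frac{\sqrt{d_j}+\sqrt{d_{\setminus j}}}{(1-\gamma)\alpha_j}.
$$

The moment in Eq. 10 comes from the usual net estimate for a spectral norm [14, Section 4.4].

**Lemma 3 (noise bound for Gaussian design).** *If $N\ge2n$, then Eq. 10 holds with $\tau=10\sqrt N\,W$ and $\eta=e^{-n}$.*

*Proof of Lemma 3.* By comparing volumes, a maximal $1/4$-separated subset of the unit sphere in $\mathbb R^p$ has at most $9^p$ points. Choose such nets in dimensions $d_k$ and $d_{\setminus k}$. Replacing the top singular vectors of $\mathbf M$ by their nearest net points loses at most $\|\mathbf M\|/2$. Thus $\|\mathbf M\|/2\le\max\mathbf u^\top\mathbf M\mathbf v$, where the maximum is over at most $9^n$ pairs.

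For each pair, $\mathbf u^\top\mathbf M\mathbf v=\sum_i\xi_i\zeta_i$, where all $2N$ variables are independent standard Gaussians. For $t^2\le1/2$,

$$
\mathbb Ee^{t\xi_i\zeta_i}=\mathbb Ee^{t^2\zeta_i^2/2}=(1-t^2)^{-1/2}\le e^{t^2}.
$$

Take $t=\sqrt{n/N}$ and $\theta=tw_k/2$. By Eq. 3, $\mathbb Ee^{\theta Z}\le9^ne^n\le e^{4n}$, while $\theta\tau\ge5n$. ∎

**Theorem 2 (main theorem).** *Under the Gaussian design, let $\mathcal L^*\ne0$, $N\ge640^2s^2W^2$, and $\lambda\ge20\sigma\sqrt N\,W$. With probability at least $1-2e^{-n}$, every solution of Problem (2) satisfies $\|\Delta\|_{\rm F}\le17\lambda s/N$. In particular, for $\sigma>0$ and $\lambda=20\sigma\sqrt N\,W$,*

$$
\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2\le340^2\,\frac{\sigma^2s^2W^2}{N}. \tag{12}
$$

*Proof of Theorem 2.* Since $s\ge w_k$, we have $N\ge2n$, so Lemma 3 applies. Use Lemma 2 with

$$
\mathbf K=\{\mathcal T:\|\mathcal T\|_{\rm F}=1,\ \|\mathcal T\|_{\rm t2nn}\le6s\},\qquad b=0,\qquad m=\tfrac34<\sqrt{2/\pi}.
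$$

Here $\phi(u)=|u|$ and $\Lambda=6s$. As $6\sqrt{2\pi}<16$, with probability at least $1-e^{-n}$ we have

$$
\sqrt N\,\|\mathfrak X(\mathcal T)\|_2\ge\sum_i|\langle\mathcal X_i,\mathcal T\rangle|\ge\tfrac34N-160\,sW\sqrt N\ge\tfrac12N\qquad\text{on }\mathbf K. \tag{13}
$$

Outside a further event of probability at most $e^{-n}$, we have $Z\le\tau$, so Eq. 4 holds. If $\Delta\ne0$, then $\Delta/\|\Delta\|_{\rm F}\in\mathbf K$, and hence

$$
\tfrac14N\|\Delta\|_{\rm F}^2\le\|\mathfrak X(\Delta)\|_2^2\le3\sqrt2\,\lambda s\|\Delta\|_{\rm F}.
$$

The result follows because $12\sqrt2<17$. ∎

With $W=W_{\rm cs}$, this is Theorem 2 of [3], with $c_3=640^2$, $c_4=20$, and $c_5=340^2$. For a $d\times d\times d$ tensor with $\gamma=1/4$ and $\alpha_j=1/3$, it gives squared error $O(\sigma^2s^2d^2/N)$ once $N\gtrsim s^2d^2$. Two boundary cases complete the picture.

- *Zero signal.* If $\mathcal L^*=0$, then $s=0$, and Eq. 4 forces $\Delta=0$ whenever $Z\le\tau$. For every $N$, this event has probability at least $1-e^{-N/2}-e^{-n/2}$. Indeed, $\mathbb P(\|\xi\|_2^2>4N)\le e^{-N}\mathbb Ee^{\|\xi\|_2^2/4}\le e^{-N/2}$. Given $\xi$ with $\|\xi\|_2^2\le4N$, the nets above and the Gaussian tail bound show that $Z>\tau$ has probability at most $9^ne^{-25n/8}\le e^{-n/2}$.
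- *Zero noise.* When $\sigma=0$, the prescribed $\lambda$ vanishes, and unpenalized least squares has no unique solution for $N<D$. Exact recovery should then refer to minimizing $\|\mathcal L\|_{\rm t2nn}$ subject to $\mathfrak X(\mathcal L)=\mathbf y$. For this problem, Eq. 5 gives $B\le A$, and so $\|\Delta\|_{\rm t2nn}\le6s\|\Delta\|_{\rm F}$. Since $\mathfrak X(\Delta)=0$, Eq. 13 forces $\Delta=0$.

### 4.4 Noisy Tensor Completion

Now let $W$ be any number with $W\ge w_k^{-1}\sqrt{(\log n)/\mu}$. The factor used in [3] again qualifies:

$$
W_{\rm tc}=\frac1\gamma\sqrt{\frac{\log\tilde d}{d_1\wedge d_2}}+\sum_{j=1}^3\frac1{(1-\gamma)\alpha_j}\sqrt{\frac{\log(d_j+d_{\setminus j})}{d_j\wedge d_{\setminus j}}}.
$$

We compute the moment by the method of Ahlswede and Winter [15]. It uses the Golden–Thompson inequality [16, Section IX.3]: for real symmetric matrices $\mathbf A$ and $\mathbf B$, $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$.

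**Lemma 4 (noise bound for uniform sampling).** *If $N\ge\frac18\mu\log n$, then Eq. 10 holds with $\tau=10\sqrt N\,W$ and $\eta=n^{-3}$.*

*Proof of Lemma 4.* Let $\mathbf E_i$ be the mode-$k$ unfolding of $\mathcal X_i$, and put

$$
\mathbf J_i=\begin{pmatrix}0&\mathbf E_i\\\mathbf E_i^\top&0\end{pmatrix}.
$$

The largest eigenvalue of $\sum_i\xi_i\mathbf J_i$ is $\|\mathbf M\|$. The matrix $\mathbf J_i^2$ is a diagonal projection with mean $\operatorname{diag}(\mathbf I/d_k,\mathbf I/d_{\setminus k})\preceq\mathbf I/\mu$. For $t^2\le2$, it follows that

$$
\mathbb Ee^{t\xi_i\mathbf J_i}=\mathbb Ee^{t^2\mathbf J_i^2/2}=\mathbf I+(e^{t^2/2}-1)\,\mathbb E\mathbf J_i^2\preceq e^{t^2/\mu}\,\mathbf I.
$$

Take $t=\frac12\sqrt{\mu(\log n)/N}$ and $\theta=tw_k$. Using Eq. 3, and then removing the independent summands one at a time by Golden–Thompson, we get

$$
\mathbb Ee^{\theta Z}\le\mathbb E\operatorname{tr}e^{t\sum_i\xi_i\mathbf J_i}\le ne^{Nt^2/\mu}=n^{5/4}.
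$$

Since $\theta\tau\ge5\log n$, Eq. 10 follows. ∎

**Theorem 3.** *In tensor completion, let $N\ge\frac18\mu\log n$ and $\lambda\ge20\sigma\sqrt N\,W$. With probability at least $1-2n^{-3}$, every solution of the constrained Problem (2) satisfies*

$$
\|\Delta\|_{\rm F}\le\rho:=\frac{Ds}{N}\left(5\lambda+640\,a\sqrt N\,W\right).
$$

*In particular, for $\sigma>0$ and $\lambda=20\sigma\sqrt N\,W$,*

$$
\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le740^2\,(\sigma^2\vee a^2)\,\frac{Ds^2W^2}{N}. \tag{14}
$$

*Proof of Theorem 3.* By Lemma 4, Eq. 4 holds with probability at least $1-n^{-3}$. If $s=0$, it gives $\Delta=0$, so assume $s>0$. Let

$$
\mathbf K=\{\mathcal T:\|\mathcal T\|_{\rm F}=\rho,\ \|\mathcal T\|_\infty\le2a,\ \|\mathcal T\|_{\rm t2nn}\le6s\rho\}.
$$

Take $b$ uniform on $[0,2a]$, so that $\phi(u)=u^2/(4a)$ for $|u|\le2a$. Lemma 2 applies with $m=\rho^2/(4aD)$ and $\Lambda=6s\rho$. With probability at least $1-n^{-3}$, it gives

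$$
\|\mathfrak X(\mathcal T)\|_2^2\ge\frac{N\rho^2}{D}-64\,as\rho\tau=5\lambda s\rho\qquad\text{on }\mathbf K. \tag{15}
$$

Suppose that both events hold and $\|\Delta\|_{\rm F}>\rho$. We use the standard rescaling for star-shaped sets (see [9]). With $h=\rho/\|\Delta\|_{\rm F}<1$, Eq. 4 and $\|\Delta\|_\infty\le2a$ show that $h\Delta\in\mathbf K$ and

$$
\|\mathfrak X(h\Delta)\|_2^2\le3\sqrt2\,h\lambda s\rho<5\lambda s\rho.
$$

This contradicts Eq. 15. ∎

With $W=W_{\rm tc}$, this implies Theorem 3 of [3], as the following comparison shows.

- *Sample size.* Eq. 44 of [3] includes $N\ge d_k\vee d_{\setminus k}$ and $N\ge2\mu\log^2(\sqrt\mu)\log n$. The first implies our condition when $\mu=1$, since $n-1\ge\log n$. The second implies it when $\mu\ge2$, since $2\log^2\sqrt2>1/8$.
- *Regularization.* The unspecified constant $C_\varrho$ of [3] can be taken to be $20$. A larger value changes only the constant in Eq. 14.
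- *Error.* The bound in [3] is a constant times the maximum of $a^2\sqrt{(\log\tilde d)/N}$ and $(\sigma^2\vee a^2)Ds^2W_{\rm tc}^2/N$. Eq. 14 needs only the second term. For matrices, bounds without the first term already appear in [11].
- *Probability.* The failure probability allowed in [3] is $3/\tilde d+\sum_j(d_j+d_{\setminus j})^{-1}$, which exceeds $1/n\ge2n^{-3}$.

## 5 CONCLUSION AND DISCUSSIONS

### 5.1 Conclusion

Both non-asymptotic guarantees for T2NN follow from decomposability, the pointwise inequality in Eq. 9, and an exponential moment of one unfolding. The two designs use the same RSC lemma. A zero threshold gives the absolute value needed for Gaussian measurements, and a uniform threshold gives the square needed for completion.

### 5.2 Limitations and Extensions

The constants are not optimized, and the argument does not locate the sharp phase transition accessible through Gordon's inequality [5, 7]. The completion bound keeps the logarithm present in [3]. For matrices, Liu and Weng [17] remove it using stronger matrix concentration inequalities.

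Lemma 2 uses no property of T2NN beyond its being a norm. It therefore applies to any penalty for which Eq. 10 can be verified.
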